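# On Joint Communication and Channel Discrimination with a Partially Informed Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends a codeword to a receiver. A sensor observes the codeword through one of two discrete memoryless channels with positive transition probabilities, and must tell which. Wu and Joudeh found the optimal rate-exponent trade-off when the sensor knows the message. We ask how far this assumption can be weakened, by giving the sensor only a rate-limited description of the message. We determine the exact trade-off among the message rate, the description rate and two positive error exponents in two cases. The first is that of *opposed* channel pairs, which include on-off targets and binary-input phase reversals, with a sufficiently strong communication channel. The second is that of any two binary symmetric channels, with a noiseless communication channel and no cost constraint. The latter also gives the reliability function of distributed hypothesis testing for doubly symmetric binary sources when one source is compressed. For nontrivial binary-input opposed pairs and any communication channel, withholding any positive rate from the sensor strictly lowers the optimal minimax exponent. For crossover probabilities below one half and a binary symmetric communication channel, we find exactly the positive rate that can be withheld without loss.

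## I. Introduction

Three terminals take part in the problem studied here. A transmitter maps a message $M$ to a codeword $X^n$. A receiver observes $Z^n$ through a channel $P_{Z|X}$, which we call the *link*, and decodes $M$. A sensor observes $Y^n$ through a channel equal to $W$ if $\theta=0$ and to $V$ if $\theta=1$, and decides on $\theta$. Wu and Joudeh [1] give the sensor the message. They show that a rate $R$ and a minimax error exponent $E$ are jointly achievable exactly when

$$
R\le I(P_X,P_{Z|X}),\qquad E\le C(W\|V|P_X)\triangleq\max_{s\in[0,1]}-\sum_xP_X(x)\log\sum_yW(y|x)^{1-s}V(y|x)^s \tag{1}
$$

for some $P_X$ meeting the cost constraint.

A sensor mounted on the transmitter gets the message for free. A sensor located elsewhere must be told, and a full copy costs as much rate as the communication itself. We therefore give the sensor only an index of rate $S$, computed from $M$. The case $S\ge R$ is the setting of [1], while $S=0$ covers a sensor that knows only the codebook. We ask how much of (1) survives when $S<R$.

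### A. Related work

Wu and Joudeh extended (1) to two separate error exponents in [2], again with an informed sensor. For a receiver that must both decode and discriminate, achievable exponents were derived by Weinberger and Merhav [3] and by Chang et al. [4].

With a noiseless link, our problem is closely tied to distributed hypothesis testing [5]. There, Han and Kobayashi [6] obtained an achievable trade-off between the two exponents by quantization. Building on quantization and binning [7], further achievable trade-offs were given by Haim and Kochman [8] for binary symmetric sources and by Weinberger and Kochman [9] for general sources. The latter work reduces the problem to the design of channel detection codes, and its explicit converse is the fully informed bound.

Matching converses are known at zero rate (see [6], [9]), and for particular hypotheses when only one error must decay exponentially [5], [10], [11]. In that one-exponent regime, Watanabe [12] and Wen and Gohari [13] bounded the rate needed to match an informed detector. We know of no earlier matching converse for two positive exponents at a positive rate low enough to cause a loss.

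### B. Contribution

All results concern positive sensing channels and positive exponents.

- For opposed pairs and strong links (Definitions 2 and 3), we find the entire region under an input cost constraint (Theorem 3).
- For any two binary symmetric channels, with a noiseless link and no cost constraint, we find the entire region in terms of two scalar parameters (Theorem 4). This determines the two-exponent trade-off of distributed hypothesis testing for doubly symmetric binary sources with one compressed source (Corollary 3).
- We determine how far the side-information assumption of [1] can be relaxed in its two examples. In the on-off example, no positive rate can be withheld, whatever the link (Corollary 1). For two crossover probabilities below one half and a binary symmetric link, exactly the rate $r^\star$ in (20) can be withheld (Corollary 2).

The codes are superposition versions of the schemes in [6]–[9]. The new part is the converses. The first combines a rearrangement inequality with a sequential coupling in the manner of Marton [14], a pigeonhole step related to inherently typical subsets [15], and Blackwell's approachability argument [16]. The second combines the telescoping bound of [13] with an extension of Mrs. Gerber's lemma [17]. Related curvature properties of binary minimum relative entropies were proved by Yu [18].

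### C. Notation

Logarithms are natural, and $[t]^+=\max\{t,0\}$. For an input distribution $a$ and a channel $T$, the output distribution is $aT$, the mutual information is $I(a,T)$, and $D(T\|W|a)=\sum_xa(x)D(T(\cdot|x)\|W(\cdot|x))$. The binary divergence is $d(p\|q)$.

We write $h(t)$ for the entropy of a $\pm1$-valued variable with **mean** $t$. On $\{\pm1\}$, the channel $\mathsf B_\rho(y|x)=(1+\rho xy)/2$ is the binary symmetric channel $\mathrm{BSC}((1-\rho)/2)$. Asymptotic estimates are uniform over codebooks and tests.

## II. Problem Setting

The alphabets are finite and the channels are memoryless. As in [1], all entries of $W$ and $V$ are positive. We denote the smallest entry by $e^{-\Lambda}$. Every codeword must satisfy $\frac1n\sum_ib(x_i)\le B$, where $B\ge\min_xb(x)$.

### A. Codes and error probabilities

A code consists of:

- an encoder $f_n:\mathcal M_n\to\mathcal X^n$ and a decoder $\varphi_n:\mathcal Z^n\to\mathcal M_n$;
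- a description map $g_n:\mathcal M_n\to\mathcal J_n$;
- a test $\psi_n:\mathcal Y^n\times\mathcal J_n\to\{0,1\}$.

Let $P_{\mathrm e,n}$ be the maximum decoding error probability, and let

$$
\varepsilon_{\theta,n}\triangleq\max_{m}\mathbb P[\psi_n(Y^n,g_n(m))\ne\theta\mid\theta,M=m].
$$

Randomized tests give no larger exponents, since rounding such a test at most doubles each error probability.

### B. Rate-exponent region

**Definition 1.** The region $\mathcal R$ consists of the non-negative tuples $(R,S,E_0,E_1)$ for which some sequence of codes has $P_{\mathrm e,n}\to0$ and

$$
|\mathcal M_n|\ge e^{nR-o(n)},\qquad|\mathcal J_n|\le e^{nS+o(n)},\qquad\varepsilon_{\theta,n}\le e^{-nE_\theta+o(n)}\quad(\theta=0,1).
$$

A diagonal argument shows that $\mathcal R$ is closed. The minimax criterion of [1] is the case $E_0=E_1$.

### C. Tilted channels and blow-ups

For distributions $a$ on $\mathcal X$ and $Q$ on $\mathcal Y$, define

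$$
\Delta_W(a,Q)\triangleq\min_{T:\,aT=Q}D(T\|W|a). \tag{2}
$$

This is the exponent of the probability that an input of type $a$ produces an output of type $Q$. It lies in $[0,\Lambda]$ and is convex in $Q$. It is jointly continuous, because a small change of marginals can be absorbed by a small change of their coupling.

A *tilt* of $W$ is a channel $T(y|x)\propto W(y|x)\tau(y)$, where $\tau\ge0$ is not identically zero. Sinkhorn scaling of the positive matrix $W$, on the supports of $a$ and $Q$, gives a tilt with $aT=Q$. Since $\log(T/W)$ is a function of $x$ plus a function of $y$, every feasible $\tilde T$ satisfies

$$
D(\tilde T\|W|a)=D(\tilde T\|T|a)+D(T\|W|a).
$$

Hence this tilt attains (2), and the minimizer is unique on the support of $a$.

For $s\in[0,1]$, define the continuous functions

$$
F_s(a,a')\triangleq\min_Q\{(1-s)\Delta_W(a,Q)+s\Delta_V(a',Q)\},\qquad
F_s(P_{UX})\triangleq\sum_uP_U(u)F_s(P_{X|u},P_{X|u}). \tag{3}
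$$

Note that $F_0=F_1=0$.

Let $\Gamma\mathcal A$ be the Hamming neighborhood of radius $n^{2/3}$ of a set $\mathcal A\subseteq\mathcal Y^n$. Balls of this radius have $e^{o(n)}$ points, and changing one output symbol changes a probability by a factor of at most $e^\Lambda$. Therefore

$$
W^n(\Gamma\mathcal A|x^n)\le e^{o(n)}W^n(\mathcal A|x^n), \tag{4}
$$

and likewise for $V$. By the blowing-up lemma [14], a product distribution that gives $\mathcal A$ probability at least $1/4$ gives $\Gamma\mathcal A$ probability $1-o(1)$.

### D. Channel classes

**Definition 2.** The pair $(W,V)$ is *opposed* if either of the following holds:

1. One of the two channels does not depend on its input.
2. The input is binary, and the ratios $\ell_W(y)=W(y|1)/W(y|0)$ and $\ell_V(y)=V(y|1)/V(y|0)$ satisfy $(\ell_W(y)-\ell_W(y'))(\ell_V(y)-\ell_V(y'))\le0$ for all $y,y'$.

**Definition 3.** The link is *strong* if its rows are linearly independent and every tilt of $W$ or $V$ equals $P_{Z|X}K$ for some channel $K:\mathcal Z\to\mathcal Y$.

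A noiseless link is always strong. For binary inputs, here are two noisy cases.

- Let $\chi$ be the largest cross-ratio $\frac{W(y|x)W(y'|x')}{W(y|x')W(y'|x)}$ of either sensing channel. Every tilt satisfies $T(y|x)\le\chi T(y|x')$. Inverting the link matrix then shows that a $\mathrm{BSC}(z)$ with $z<1/2$ is strong if $z\le1/(1+\chi)$.
- The rows of the tilt of $\mathsf B_\rho$ by $\tau(y)=1+vy$ are at total variation distance $|\rho|(1-v^2)/(1-\rho^2v^2)\le|\rho|$. Hence an erasure link with erasure probability $\epsilon<1$ is strong for $(\mathsf B_{\rho_0},\mathsf B_{\rho_1})$ if $\epsilon\le1-\max_\theta|\rho_\theta|$.

For $\rho,c\in(-1,1)$, let $G_{\rho,c}(\sigma)$ denote $\Delta_{\mathsf B_\rho}(a,Q)$ when $a$ has mean $\sigma$ and $Q$ has mean $c\sigma$. Taking $\tau(y)=e^{\lambda y}$ gives

$$
G_{\rho,c}(\sigma)=\max_{\lambda\in\mathbb R}\Big\{\lambda c\sigma-\sum_{x=\pm1}\frac{1+\sigma x}{2}\log(\cosh\lambda+\rho x\sinh\lambda)\Big\}. \tag{5}
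$$

We also put $\gamma_c(\sigma)\triangleq h(c\sigma)-h(\sigma)$. Both functions are even in $\sigma$.

## III. Channel Discrimination Exponents

Given its index, the sensor knows a set containing the codeword, and one test must serve the whole set. We say that a non-empty $\mathcal C\subseteq\mathcal X^n$ *supports* $(E_0,E_1)$ if some $\Omega\subseteq\mathcal Y^n$ satisfies

$$
W^n(\Omega^c|x^n)\le e^{-nE_0},\qquad V^n(\Omega|x^n)\le e^{-nE_1}\qquad\text{for all }x^n\in\mathcal C.
$$

In the next two theorems, $E_0,E_1,\eta>0$ are fixed and $n$ is sufficiently large.

**Theorem 1.** *Let $(W,V)$ be opposed and the link strong. Suppose that $\mathcal C$ supports $(E_0,E_1)$ and that all its members have type $\mathsf P$. Let $X^n$ be uniform on $\mathcal C$. Then there are $P_{UX}$ on a finite alphabet and $s\in[0,1]$ such that*

$$
\|P_X-\mathsf P\|_\infty\le\eta,\qquad\tfrac1nI(X^n;Z^n)\le I(X;Z|U)+\eta,\qquad(1-s)E_0+sE_1\le F_s(P_{UX})+\eta. \tag{6}
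$$

**Theorem 2.** *Let $W=\mathsf B_{\rho_0}$ and $V=\mathsf B_{\rho_1}$, where $0\le\rho_1<\rho_0<1$. If $\mathcal C$ supports $(E_0,E_1)$, then there are $\sigma\in[0,1]$ and $c\in[\rho_1,\rho_0]$ such that*

$$
E_\theta\le G_{\rho_\theta,c}(\sigma)+\eta\quad(\theta=0,1),\qquad E_1+\tfrac1n\log|\mathcal C|\le\log2-\gamma_c(\sigma)+\eta. \tag{7}
$$

### A. Proof of Theorem 1

We construct two random codewords, together with nearly identical outputs, one through $W$ and one through $V$. The following lemma, proved in Appendix A, shows that using two different codewords costs no more than using the same one twice.

**Lemma 1.** *If $(W,V)$ is opposed and $(a_1',\dots,a_k')$ is a permutation of $(a_1,\dots,a_k)$, then $\sum_iF_s(a_i,a_i')\le\sum_iF_s(a_i,a_i)$ for all $s\in[0,1]$.*

*1) A concentration estimate.* Let $a_i=a_i(Z^{i-1})$ be the law of $X_i$ given $Z^{i-1}$. The law of $Z_i$ given $Z^{i-1}$ is then $\beta_i=a_iP_{Z|X}$.

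Let the history $\mathcal H_i$ consist of $\mathcal H_{i-1}$, $Z_i$, and any further variables generated from these using fresh randomness. If $d_i:\mathcal X\to\mathbb R$ are uniformly bounded functions determined by $\mathcal H_{i-1}$, then for each $\delta>0$,

$$
\mathbb P\Big[\Big|\sum_i\big(d_i(X_i)-\langle a_i,d_i\rangle\big)\Big|>n\delta\Big]\ \text{is exponentially small.} \tag{8}
$$

Indeed, the link has independent rows, so $d_i(x)=\sum_zP_{Z|X}(z|x)\hat d_i(z)$ for uniformly bounded $\hat d_i$. The terms $d_i(X_i)-\hat d_i(Z_i)$ are martingale differences with respect to $(X^n,\mathcal H_i)$. The terms $\hat d_i(Z_i)-\langle a_i,d_i\rangle$ are martingale differences with respect to $\mathcal H_i$. Azuma's inequality applies to both sums.

*2) Choice of $U$.* Fix $\delta\in(0,1)$ with $(3\Lambda+4)\delta\le\eta/2$. Choose a finite set $\mathcal U$ of input distributions and a rounding map $a\mapsto[a]\in\mathcal U$ that changes each of $a(x)$, $I(a,P_{Z|X})$ and $F_s(a,a')$ by at most $\delta$. In the last case, both arguments are rounded and the bound holds for all $s$.

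Split $\{1,\dots,n\}$ into $N=\lceil\delta^{-2}\rceil$ consecutive blocks $\mathcal I_k$, each of length at most $2n/N$. The *profile* of $z^n$ is the list of the $N$ types of $([a_i])_{i\in\mathcal I_k}$. There are at most $(n+1)^{N|\mathcal U|}$ profiles.

The variable $\frac1n\sum_iI(a_i,P_{Z|X})$ lies in $[0,\log|\mathcal X|]$ and has mean $\frac1nI(X^n;Z^n)$. It is therefore at least its mean minus $\delta$ with probability at least $\delta/(\delta+\log|\mathcal X|)$. By (8), applied to indicator functions, $\|\frac1n\sum_ia_i-\mathsf P\|_\infty\le\delta$ with probability tending to one.

Hence some profile class $\mathcal E\subseteq\mathcal Z^n$ has probability at least $n^{-O(1)}$ and contains a sequence with both properties. Let $P_U$ be the common type of $([a_i])_{i\le n}$ on $\mathcal E$, and put $P_{X|u}=u$. The first two claims in (6) hold, since $2\delta\le\eta$.

Suppose that the third claim fails for every $s$. By convexity in $Q$ and the minimax theorem, there are distributions $\bar Q_u$ such that

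$$
\sum_uP_U(u)\Delta_W(u,\bar Q_u)\le E_0-\eta,\qquad\sum_uP_U(u)\Delta_V(u,\bar Q_u)\le E_1-\eta. \tag{9}
$$

We derive a contradiction.

*3) Coupling.* Let $\hat\beta_i$ be the law of $Z_i$ given $Z^{i-1}$ and $Z^n\in\mathcal E$. We generate $(Z_i,Y_i,Z_i',Y_i')$ sequentially. The symbols $a_i',\beta_i',\hat\beta_i'$ denote the same functions evaluated at $Z'^{\,i-1}$.

At the start of block $k$, a weight $s_k$ is selected from the past, by the rule in Step 4. At time $i\in\mathcal I_k$, let $Q_i$ attain $F_{s_k}(a_i,a_i')$. Let $T_i=P_{Z|X}K_i$ and $T_i'=P_{Z|X}K_i'$ be tilts attaining $\Delta_W(a_i,Q_i)$ and $\Delta_V(a_i',Q_i)$. Given the past, draw

$$
(Z_i,Y_i)\sim\hat\beta_i\times K_i,\qquad(Z_i',Y_i')\sim\hat\beta_i'\times K_i',
$$

with $Y_i$ and $Y_i'$ maximally coupled. Call the resulting law $\hat{\mathbb P}$. Under it, each of $Z^n$ and $Z'^n$ has the original output law conditioned on $\mathcal E$.

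We have $\beta_iK_i=Q_i=\beta_i'K_i'$. So, given the past, $Y_i\ne Y_i'$ has probability at most $\|\hat\beta_i-\beta_i\|_{\rm TV}+\|\hat\beta_i'-\beta_i'\|_{\rm TV}$. The chain rule gives

$$
\sum_i\hat{\mathbb E}\,D(\hat\beta_i\|\beta_i)=-\log\mathbb P[\mathcal E]=O(\log n),
$$

and the same holds for the primed copy. By Pinsker's inequality, the expected Hamming distance between $Y^n$ and $Y'^n$ is $O(\sqrt{n\log n})$. Thus

$$
\hat{\mathbb P}\big[d_{\rm H}(Y^n,Y'^n)\le n^{2/3}\big]\to1. \tag{10}
$$

*4) Choice of the weights.* Define vectors in $\mathbb R^2$ by

$$
\mathbf r_k=\sum_{i\in\mathcal I_k}\begin{pmatrix}\Delta_W(a_i,Q_i)-\Delta_W([a_i],\bar Q_{[a_i]})-\delta\\ \Delta_V(a_i',Q_i)-\Delta_V([a_i],\bar Q_{[a_i]})-\delta\end{pmatrix},\qquad\mathbf t_k=\sum_{j\le k}\mathbf r_j.
$$

The two copies have the same profile almost surely. Whatever $s_k$ is chosen, (3) and Lemma 1 therefore give

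$$
(1-s_k,s_k)\cdot\mathbf r_k\le\sum_{i\in\mathcal I_k}\big(F_{s_k}([a_i],[a_i'])-F_{s_k}([a_i],[a_i])\big)\le0.
$$

Choose $(1-s_k,s_k)$ proportional to the coordinatewise positive part $\mathbf t_{k-1}^+$, and arbitrarily if that part is zero. Then

$$
\|\mathbf t_k^+\|^2\le\|\mathbf t_{k-1}^++\mathbf r_k\|^2\le\|\mathbf t_{k-1}^+\|^2+\|\mathbf r_k\|^2.
$$

Since $\|\mathbf r_k\|\le3(\Lambda+1)n/N$, we obtain $\|\mathbf t_N^+\|\le3(\Lambda+1)n\delta$. Together with (9), this shows that, $\hat{\mathbb P}$-almost surely,

$$
\sum_i\Delta_W(a_i,Q_i)\le n(E_0-\eta/2),\qquad\sum_i\Delta_V(a_i',Q_i)\le n(E_1-\eta/2). \tag{11}
$$

*5) Change of measure.* Each step of $\hat{\mathbb P}$ can be described as drawing $Z_i\sim\hat\beta_i$, then $Y_i\sim K_i(\cdot|Z_i)$, and then $(Z_i',Y_i')$. Let $\mathbb P_0$ be the law obtained by drawing $Z_i$ from $\beta_i$ instead and keeping the other kernels. On histories that are impossible under $\hat{\mathbb P}$, take $T_i=W$ and $Q_i=a_iW$, and choose the primed variables arbitrarily. Then

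$$
\hat{\mathbb P}=\mathbb P_0[\,\cdot\mid Z^n\in\mathcal E].
$$

We can realize $\mathbb P_0$ by drawing $X^n$ uniformly from $\mathcal C$, sending it over the link, and generating the other variables causally from $Z^n$. Given $X^n$ and the past, $Y_i$ then has law $T_i(\cdot|X_i)$. Put

$$
L=\sum_i\log\frac{T_i(Y_i|X_i)}{W(Y_i|X_i)}.
$$

Successive conditioning gives $\mathbb E_0[e^{-L}\mathbf 1\{Y^n=y^n\}\mid X^n]\le W^n(y^n|X^n)$. By (4),

$$
\mathbb P_0\big[Y^n\in\Gamma(\Omega^c),\ L\le n(E_0-\eta/4)\big]\le e^{-n\eta/4+o(n)}. \tag{12}
$$

Let $d_i(x)=D(T_i(\cdot|x)\|W(\cdot|x))$, so that $\langle a_i,d_i\rangle=\Delta_W(a_i,Q_i)$. The difference $L-\sum_id_i(X_i)$ is a sum of martingale differences that are at most $\Lambda$ and have uniformly bounded conditional variances. By Freedman's inequality, it exceeds $n\eta/8$ with exponentially small probability. Combining this with (8), the event

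$$
L>\sum_i\Delta_W(a_i,Q_i)+n\eta/4
$$

also has exponentially small probability under $\mathbb P_0$.

By (11) and (12), $\mathbb P_0[Y^n\in\Gamma(\Omega^c),\,Z^n\in\mathcal E]$ is therefore exponentially small. Dividing by $\mathbb P[\mathcal E]\ge n^{-O(1)}$ gives $\hat{\mathbb P}[Y^n\in\Gamma(\Omega^c)]\to0$. The same argument for the primed copy and $V$ gives $\hat{\mathbb P}[Y'^n\in\Omega^c]\to1$. These two limits contradict (10). ∎

### B. Proof of Theorem 2

The following lemma is proved in Appendix B. For $\rho=0$, its second part is Mrs. Gerber's lemma.

**Lemma 2.** *Let $\rho,c\in(-1,1)$. On $[0,1]$, the function $\gamma_c$ is strictly increasing, and so is $G_{\rho,c}$ if $c\ne\rho$. Moreover:*

1. *$G_{\rho,c}(\sigma)$ is a concave function of $\gamma_c(\sigma)$.*
2. *If $\rho(c-\rho)\le0$, then $G_{\rho,c}(\sigma)$ is a concave function of $h(\sigma)$.*

It leads to two bounds that hold for an arbitrary input distribution.

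**Lemma 3.** *Let $X^n$ have any law on $\{\pm1\}^n$, and let $\Pi_\rho$ be its output law through $\mathsf B_\rho^n$. Fix $c\in[0,1)$. There is $\sigma\in[0,1]$ with $H(\Pi_c)-H(X^n)=n\gamma_c(\sigma)$, and*

$$
D(\Pi_c\|\Pi_\rho)\le nG_{\rho,c}(\sigma)\qquad\text{for }|\rho|<1, \tag{13}
$$

$$
D(\Pi_c\|\Pi_\rho)\le n\log2-H(\Pi_c)+1\qquad\text{for }0\le\rho\le c. \tag{14}
$$

*Proof.* We first telescope as in [13]. Let $P$ and $P'$ be the joint laws of $(X^n,Y^n)$ under $\mathsf B_c$ and $\mathsf B_\rho$. Let $a_i$ and $a_i'$ be the corresponding laws of $X_i$ given $(X^{i-1},Y_{i+1}^n)$, and let $\sigma_i$ be the mean of $a_i$. Expectations are under $P$.

Replace the outputs by the inputs one at a time. Since the two laws of $X^n$ agree, the chain rule gives

$$
D(\Pi_c\|\Pi_\rho)=\sum_i\mathbb E\big[D(a_i\mathsf B_c\|a_i'\mathsf B_\rho)-D(a_i\|a_i')\big],\qquad H(\Pi_c)-H(X^n)=\sum_i\mathbb E\,\gamma_c(\sigma_i).
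$$

The second identity shows that $\sigma$ exists. If $a_iT=a_i\mathsf B_c$, data processing gives

$$
D(a_i\mathsf B_c\|a_i'\mathsf B_\rho)\le D(a_i\|a_i')+D(T\|\mathsf B_\rho|a_i).
$$

Minimizing over $T$ yields $D(\Pi_c\|\Pi_\rho)\le\sum_i\mathbb E\,G_{\rho,c}(\sigma_i)$. Lemma 2(1) and Jensen's inequality now give (13).

For (14), write $\Pi_\rho=\Pi_cK$, where $K=\mathsf B_t^n$ for some $t\in[0,1]$. The matrix $K$ is symmetric, stochastic and positive semidefinite. Hence $\langle f,Kf\rangle\ge2^{-n}(\sum_{y^n}f(y^n))^2$ for every $f$.

For $\lambda\ge0$, let $\mathcal A=\{y^n:\Pi_\rho(y^n)<2^{-n}e^{-\lambda}\}$ and $f=\Pi_c\mathbf 1_{\mathcal A}$. Then

$$
2^{-n}\Pi_c(\mathcal A)^2\le\langle f,Kf\rangle\le\langle f,\Pi_\rho\rangle\le2^{-n}e^{-\lambda}\Pi_c(\mathcal A).
$$

Thus $\Pi_c(\mathcal A)\le e^{-\lambda}$. Integrating over $\lambda$ gives $\mathbb E[-\log\Pi_\rho(Y^n)]\le n\log2+1$, which is (14). ∎

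We now prove Theorem 2. For large $n$, both error probabilities are below $1/2$. By continuity, each $x^n\in\mathcal C$ has a value $c(x^n)\in[\rho_1,\rho_0]$ with $\mathsf B^n_{c(x^n)}(\Omega|x^n)=1/2$.

Divide $[\rho_1,\rho_0]$ into $2n$ equal intervals. One of them contains $c(x^n)$ for all members of a subset $\mathcal C'$ of size at least $|\mathcal C|/(2n)$. Fix $c$ in that interval. Changing the correlation from $c'$ to $c$ moves the output law by at most $n|c-c'|/2$ in total variation. Hence both $\Omega$ and $\Omega^c$ have probability at least $1/4$ under $\mathsf B_c^n(\cdot|x^n)$, for every $x^n\in\mathcal C'$.

Let $X^n$ be uniform on $\mathcal C'$. By the blowing-up lemma, both $\Gamma\Omega$ and $\Gamma(\Omega^c)$ have $\Pi_c$-probability $1-o(1)$. Data processing and (4) give

$$
D(\Pi_c\|\Pi_{\rho_\theta})\ge nE_\theta-o(n),\qquad\theta=0,1.
$$

Now (13) gives the first two inequalities in (7). The third follows from (14), since $H(\Pi_c)=\log|\mathcal C'|+n\gamma_c(\sigma)$. ∎

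## IV. Communication-Discrimination Trade-off

**Theorem 3.** *Let $(W,V)$ be opposed, the link strong, and $E_0,E_1>0$. Then $(R,S,E_0,E_1)\in\mathcal R$ if and only if*

$$
R\le I(X;Z),\qquad R\le S+I(X;Z|U),\qquad(1-s)E_0+sE_1\le F_s(P_{UX}) \tag{15}
$$

*for some $s\in[0,1]$ and some $P_{UX}$ with $\mathbb E[b(X)]\le B$ and $|\mathcal U|\le|\mathcal X|+1$. Here $U-X-Z$ is a Markov chain.*

For $S\ge R$, the choice $U=X$ gives the regions of [1] and [2]. Let $E^\star(R)$ be the largest exponent allowed by (1) at rate $R$. The next result needs no assumption on the link.

**Corollary 1.** *Let $(W,V)$ be a binary-input opposed pair in which at least one channel depends on its input. For any link, if $(R,S,E,E)\in\mathcal R$ with $E>0$ and $S<R$, then $E<E^\star(R)$.*

**Example 1.** In the on-off example of [1], $Z=X\oplus N_Z$ and $Y=\theta X\oplus N_Y$, where the noises are Bernoulli with parameters $p$ and $q\in(0,1/2)$. Theorem 3 gives the region whenever $p\le q^2/(q^2+(1-q)^2)$. For every $p$, Corollary 1 shows that a positive optimal exponent in (1) requires a description at the full message rate.

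**Example 2.** Let $W$ be any positive binary-input channel that depends on its input, and let $V(y|x)=W(y|1-x)$. This models a phase reversal. Since $\ell_V=1/\ell_W$, the pair is opposed. Corollary 1 applies for every link, and Theorem 3 applies for strong links.

### A. Proof of Theorem 3

*1) Achievability.* We use the standard superposition coding theorem [19], in the following form.

**Lemma 4.** *Let $R_c\ge0$ and $0<R<\min\{I(X;Z),R_c+I(X;Z|U)\}$. Draw $\lceil e^{n\min\{R,R_c\}}\rceil$ centers independently from $P_U^n$. For each center, draw $\lceil e^{n[R-R_c]^+}\rceil$ codewords independently through $P_{X|U}^n$. Under joint typicality decoding, the expected average error probability tends to zero.*

After removing a vanishing fraction of the messages, we obtain codes with vanishing maximum error in which every center-codeword pair has joint type $P_{UX}+o(1)$.

These codewords meet the cost constraint for large $n$ if $\mathbb E[b(X)]<B$ or $B=\min_xb(x)$. In the remaining case, perturb $P_{X|U}$ toward a cheapest symbol. Closedness of $\mathcal R$ removes this perturbation and the strictness of the rate inequalities. For $R=0$, use a single typical pair.

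Take $R_c=S$ and tell the sensor the center $u^n$. Let $\hat Q_u$ be the type of its observations at the positions where $u_i=u$. Put

$$
\hat\Delta_W=\sum_uP_U(u)\Delta_W(P_{X|u},\hat Q_u),
$$

and define $\hat\Delta_V$ likewise. By the method of types [20], a given family $(\hat Q_u)$ has probability at most $e^{-n\hat\Delta_W+o(n)}$ under $W$, and at most $e^{-n\hat\Delta_V+o(n)}$ under $V$.

The sensor declares $0$ if and only if $\hat\Delta_W<E_0$. This achieves the exponent $E_0$. Since $F_0=0$, (15) forces $s>0$. Whenever the sensor declares $0$, (3) and (15) then imply $\hat\Delta_V\ge E_1$. So $E_1$ is achieved as well.

*2) Converse.* Take a sequence of codes achieving $(R,S,E_0,E_1)$. The codewords are distinct once $P_{\mathrm e,n}<1/2$.

Keep the codewords of the most frequent type $\mathsf P_n$. This type meets the cost constraint, and Fano's inequality gives $R\le I(\mathsf P_n,P_{Z|X})+o(1)$. Among these codewords, keep those with the most frequent description. They form a set $\mathcal C_n$ with

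$$
\log|\mathcal C_n|\ge n(R-S)-o(n). \tag{16}
$$

For $X^n$ uniform on $\mathcal C_n$, Fano's inequality gives $I(X^n;Z^n)\ge n(R-S)-o(n)$.

For small $\eta>0$ and large $n$, the set $\mathcal C_n$ supports $(E_0-\eta,E_1-\eta)$, so Theorem 1 applies. The support lemma [20] reduces $\mathcal U$ to $|\mathcal X|+1$ points while preserving $P_X$, $I(X;Z|U)$ and $F_s(P_{UX})$. Letting $n\to\infty$ and $\eta\to0$ along a subsequence on which $(P_{UX},s)$ converges gives (15). ∎

### B. Proof of Corollary 1

Select $\mathcal C_n$ as above, but apply Theorem 1 with the identity channel in place of the link. In the limit we obtain $s$ and an admissible $P_{UX}$ such that

$$
R\le I(P_X,P_{Z|X}),\qquad H(X|U)\ge R-S>0,\qquad E\le F_s(P_{UX}).
$$

Since $E>0$, we have $s\in(0,1)$. Let $W_s(y|x)\propto W(y|x)^{1-s}V(y|x)^s$. Choosing $Q=aW_s$ in (3) gives

$$
F_s(a,a)\le(1-s)D(W_s\|W|a)+sD(W_s\|V|a)=-\sum_xa(x)\log\sum_yW(y|x)^{1-s}V(y|x)^s.
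$$

If $a$ has full support, equality requires $W_s$ to be a tilt of $W$. This makes $\ell_V$ proportional to $\ell_W$. For an opposed pair, both ratios are then constant, so neither channel depends on its input. That case was excluded.

Some $P_{X|u}$ of positive weight has full support, because $H(X|U)>0$. Hence $E<C(W\|V|P_X)\le E^\star(R)$. ∎

## V. Trade-off for Binary Symmetric Channels

We now take two distinct channels $W=\mathsf B_{\rho_0}$ and $V=\mathsf B_{\rho_1}$, with no cost constraint. By exchanging the hypotheses and flipping the output if necessary, we may assume $|\rho_1|\le\rho_0<1$.

**Theorem 4.** *Let $E_0,E_1>0$. In each case below, $(R,S,E_0,E_1)\in\mathcal R$ if and only if there are $\sigma\in[0,1]$ and $c\in[\rho_1,\rho_0]$ that satisfy*

$$
E_0\le G_{\rho_0,c}(\sigma),\qquad E_1\le G_{\rho_1,c}(\sigma), \tag{17}
$$

*together with the stated rate conditions.*

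*(a) If $\rho_1\le0$ and the link is an erasure channel with erasure probability $\epsilon\in[0,1-\rho_0]$, the conditions are*

$$
R\le(1-\epsilon)\log2,\qquad R-S\le(1-\epsilon)h(\sigma). \tag{18}
$$

*(b) If $\rho_1\ge0$ and the link is noiseless, the conditions are*

$$
R\le\log2,\qquad R-S\le\log2-\gamma_c(\sigma)-E_1. \tag{19}
$$

*For $\rho_1\ge0$, conditions (17) and (19) are necessary over every link.*

For a noiseless link, the two cases cover all pairs. In case (a), it is optimal to name one center to the sensor. In case (b), it is optimal to name a list of centers, and this can preserve the informed exponent even when $S<R$.

**Corollary 2.** *Let $W=\mathrm{BSC}(p)$ and $V=\mathrm{BSC}(q)$, where $0<p<q<1/2$. Let $t\in(p,q)$ solve $d(t\|p)=d(t\|q)$. The common value $C$ is the exponent in (1). Put*

$$
r^\star\triangleq\log2+t\log q+(1-t)\log(1-q)>0. \tag{20}
$$

*Take any link and any $R$ not exceeding its mutual information under a uniform input. Then $(R,S,C,C)\in\mathcal R$ if and only if $S\ge[R-r^\star]^+$.*

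**Example 3.** For $p=0.1$ and $q=0.3$, we have $C\approx0.0338$ and $r^\star\approx0.179$ nats. Over a binary symmetric link, up to $r^\star$ nats per symbol can be withheld from the sensor without loss, and no more. For $q=0.7$ the channels are easier to distinguish, yet Corollary 1 shows that no positive rate can be withheld.

**Corollary 3.** *Let $X^n$ be uniform on $\{\pm1\}^n$, and let $Y^n$ be its output through $\mathsf B_{\rho_\theta}^n$. A detector sees $Y^n$ and a rate-$S$ description of $X^n$, and errors are averaged over $X^n$. Positive exponents $(E_0,E_1)$ are achievable if and only if they satisfy Theorem 4 with a noiseless link and $R=\log2$.*

### A. Proof of Theorem 4

*1) Achievability.* We describe the scheme for an arbitrary link. Let $U$ be uniform on $\{\pm1\}$, let $P_{X|U}=\mathsf B_\sigma$, and assume (17) and $R\le I(X;Z)$. Put

$$
r_0=[R-S-I(X;Z|U)]^+.
$$

We show that the tuple is achievable if $r_0=0$, or if

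$$
c\ge0\quad\text{and}\quad r_0\le\log2-h(c\sigma)-E_1. \tag{21}
$$

These alternatives cover (18) and (19).

Use Lemma 4 with $R_c=S+r_0$, treating boundary rates as before. Split the centers into at most $\lceil e^{nS}\rceil$ groups of size at most $\lceil e^{nr_0}\rceil$, and tell the sensor the group. It declares $0$ if and only if some center $u^n$ in the group satisfies $\sum_iu_iY_i\ge nc\sigma$.

For the true center, the variables $u_iY_i$ are outputs of $\mathsf B_{\rho_\theta}$ for inputs $u_ix_i$ whose average is $\sigma+o(1)$. By the Chernoff bound and (5), their sum falls on the wrong side of the threshold with probability at most $e^{-nG_{\rho_\theta,c}(\sigma)+o(n)}$.

Other centers are present only if $r_0>0$, and can cause an error only under $\theta=1$. In the random ensemble, each is uniform and independent of $Y^n$. By (21), their expected total contribution is at most

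$$
e^{nr_0}e^{-n(\log2-h(c\sigma))}\le e^{-nE_1}.
$$

The expected fraction of messages for which this contribution exceeds $ne^{-nE_1}$ is at most $1/n$. We remove these messages as well.

*2) Converse.* For $\rho_1\ge0$, apply Theorem 2 to the sets in (16) and pass to a convergent subsequence of $(\sigma,c)$. Distinctness of the codewords gives $R\le\log2$. Nothing else about the link is used.

In case (a), the pair is opposed and the link is strong, so Theorem 3 supplies $P_{UX}$ and $s$. Let $\sigma_u$ be the mean of $P_{X|u}$, and define $\sigma\in[0,1]$ by $h(\sigma)=\mathbb E\,h(\sigma_U)$. Then (18) holds.

Every $c\in[\rho_1,\rho_0]$ satisfies $\rho_\theta(c-\rho_\theta)\le0$ for both $\theta$. Choose output means $c\sigma_u$ in (3), and apply Lemma 2(2) and Jensen's inequality. This gives

$$
(1-s)E_0+sE_1\le(1-s)G_{\rho_0,c}(\sigma)+sG_{\rho_1,c}(\sigma)\qquad\text{for all }c\in[\rho_1,\rho_0].
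$$

The two closed sets $\{c\in[\rho_1,\rho_0]:G_{\rho_\theta,c}(\sigma)\ge E_\theta\}$ therefore cover the interval. Neither is the whole interval, since $G_{\rho,\rho}=0$. By connectedness they intersect, which gives (17). ∎

### B. Proofs of Corollaries 2 and 3

For Corollary 2, put $c^\star=1-2t$ and note that $r^\star=\log2-h(c^\star)-C$. Achievability is (21) with $\sigma=1$ and $c=c^\star$.

Conversely, (17) and Lemma 2 give

$$
C\le G_{\rho_\theta,c}(\sigma)\le G_{\rho_\theta,c}(1)=d\Big(\frac{1-c}2\Big\|\frac{1-\rho_\theta}2\Big),\qquad\theta=0,1.
$$

The two divergences are strictly monotone in opposite directions on $[\rho_1,\rho_0]$, so $c=c^\star$. Strict monotonicity of $G$ then forces $\sigma=1$, and (19) reads $R-S\le r^\star$. ∎

For Corollary 3, start with a distributed test. By Markov's inequality, at least half of all sequences $x^n$ have both conditional error probabilities at most four times their averages. These sequences form a code of asymptotic rate $\log2$ for the noiseless link.

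Conversely, take a code of rate $\log2$ and the set $\mathcal C_n$ in (16). Draw $\lceil n2^n/|\mathcal C_n|\rceil\le e^{nS+o(n)}$ random translates of $\mathcal C_n$ under coordinatewise multiplication. They leave at most $2^ne^{-n}<1$ points uncovered in expectation, so some choice covers the cube. The encoder names a translate containing $X^n$. The detector undoes the translation on $Y^n$ and applies the test for $\mathcal C_n$. By the symmetry of the channels, the error bounds are unchanged. ∎

## VI. Conclusion

The side-information assumption of [1] cannot be relaxed by any positive rate for nontrivial binary-input opposed pairs. For two crossover probabilities below one half and a binary symmetric link, it can be relaxed by exactly $r^\star$. Theorems 3 and 4 give the full loss beyond these limits, under their assumptions on the link.

Several cases remain open. We have not determined the full region for opposed pairs over links that are not strong, or for binary symmetric pairs with $\rho_1>0$ over noisy links. Asymmetric pairs that are not opposed are also not covered.

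## Appendix A: Proof of Lemma 1

If one channel does not depend on its input, then $F_s(a,a')$ depends on only one of its arguments, and the claim holds with equality. The cases $s\in\{0,1\}$ are trivial.

Otherwise, let the input be binary and identify $a,a'$ with the probabilities of the symbol $1$. Write $F_s(a,a')=(1-s)H(a)+sH(a')+\Phi(a,a')$, where

$$
\Phi(a,a')=\min\Big\{(1-s)\sum_{x,y}\pi(x,y)\log\frac{\pi(x,y)}{W(y|x)}+s\sum_{x,y}\pi'(x,y)\log\frac{\pi'(x,y)}{V(y|x)}\Big\}.
$$

The minimum is over joint laws $\pi,\pi'$ with input marginals $a,a'$ and a common output marginal. The function $\Phi$ is convex and continuous on $[0,1]^2$.

Maximizing first over the laws of the inputs given the output, and then over the output marginal, gives

$$
\begin{aligned}
\Psi(\xi,\xi')&\triangleq\max_{a,a'}\{(1-s)\xi a+s\xi'a'-\Phi(a,a')\}\\
&=\log\sum_y\big(W(y|0)+e^\xi W(y|1)\big)^{1-s}\big(V(y|0)+e^{\xi'}V(y|1)\big)^s.
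\end{aligned}
$$

Let $Y$ have law proportional to the summands. Then

$$
\frac{\partial^2\Psi}{\partial\xi\,\partial\xi'}=s(1-s)\operatorname{Cov}\Big(\frac{e^\xi\ell_W(Y)}{1+e^\xi\ell_W(Y)},\frac{e^{\xi'}\ell_V(Y)}{1+e^{\xi'}\ell_V(Y)}\Big)\le0,
$$

because the two functions of $Y$ are oppositely ordered. By convex duality,

$$
\Phi(a,a')=\sup_{\xi,\xi'}\{(1-s)\xi a+s\xi'a'-\Psi(\xi,\xi')\}.
$$

All mixed partial derivatives of the expression in braces are non-negative, so it is supermodular in $(a,a',\xi,\xi')$. Taking a supremum over $(\xi,\xi')\in\mathbb R^2$ preserves supermodularity [21]. Hence $\Phi$ and $F_s$ are supermodular.

Now sort the $a_i$ in increasing order. Exchanging two out-of-order values among the $a_i'$ cannot decrease $\sum_iF_s(a_i,a_i')$. Repeating such exchanges until $a_i'=a_i$ for all $i$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Write $A=\operatorname{artanh}$ and $\kappa=(c-\rho)/(1-c\rho)\in(-1,1)$. The substitution

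$$
\sigma=\frac{(1+\rho\kappa)v}{1+\rho\kappa v^2}
$$

maps $[0,1]$ increasingly onto itself. The addition formula for $\tanh$ gives

$$
A(\sigma)=A(v)+A(\rho\kappa v),\qquad A(c\sigma)=A(\kappa v)+A(\rho v).
$$

The law on $\{\pm1\}^2$ proportional to $(1+vx)(1+\rho xy)(1+\kappa vy)$ has means $\sigma$ and $c\sigma$. Its conditional law of $y$ given $x$ is a tilt of $\mathsf B_\rho$. So the unique maximizer in (5) is $\lambda=A(\kappa v)$.

Define

$$
f_1(v)=cA(\kappa v)-A(\rho\kappa v),\qquad f_2(v)=A(v)-cA(\rho v),\qquad f_3(v)=A(v)+A(\rho\kappa v).
$$

By the envelope theorem and $h'=-A$,

$$
G_{\rho,c}'(\sigma)=f_1(v),\qquad\gamma_c'(\sigma)=f_2(v)-f_1(v),\qquad-h'(\sigma)=f_3(v).
$$

All three functions $f_j$ vanish at zero. With $w=v^2$, their derivatives with respect to $v$ factor as

$$
f_1'=\frac{\kappa^2(1-c\rho)(1+\rho\kappa w)}{(1-\kappa^2w)(1-\rho^2\kappa^2w)},\qquad
f_2'=\frac{(1-c\rho)(1+\rho\kappa w)}{(1-w)(1-\rho^2w)},\qquad
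f_3'=\frac{(1+\rho\kappa)(1-\rho\kappa w)}{(1-w)(1-\rho^2\kappa^2w)}.
$$

Consequently,

$$
\frac{f_1'}{f_2'}=\kappa^2\cdot\frac{1-w}{1-\kappa^2w}\cdot\frac{1-\rho^2w}{1-\rho^2\kappa^2w},\qquad
\frac{f_1'}{f_3'}=\frac{\kappa^2(1-c\rho)}{1+\rho\kappa}\cdot\frac{1+\rho\kappa w}{1-\rho\kappa w}\cdot\frac{1-w}{1-\kappa^2w}.
$$

The first ratio lies in $[0,1)$ and is non-increasing. In particular, $f_2'-f_1'>0$, and $f_1'>0$ when $\kappa\ne0$. This proves the monotonicity claims. The second ratio is non-increasing when $\rho\kappa\le0$, that is, when $\rho(c-\rho)\le0$.

Finally, suppose that $f(0)=g(0)=0$, $g'>0$, and $f'/g'$ is non-increasing. Then $f(v)/g(v)$ is the $g'$-weighted average of $f'/g'$ over $[0,v]$, so it too is non-increasing.

Applying this to $(f_1,f_2-f_1)$ shows that $dG_{\rho,c}/d\gamma_c$ is non-increasing, which is part 1. Applying it to $(f_1,f_3)$ shows that $G_{\rho,c}$ is concave in $-h$, and hence in $h$, which is part 2. Both statements extend to the endpoints by continuity. ∎

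## References

[1] H. Wu and H. Joudeh, "On joint communication and channel discrimination," arXiv:2202.01112, 2022.

[2] H. Wu and H. Joudeh, "Joint communication and channel discrimination," arXiv:2208.07450, 2022.

[3] N. Weinberger and N. Merhav, "Channel detection in coded communication," arXiv:1509.01806, 2015.

[4] M.-C. Chang, S.-Y. Wang, T. Erdoğan, and M. R. Bloch, "Rate and detection-error exponent tradeoff for joint communication and sensing of fixed channel states," arXiv:2210.07963, 2022.

[5] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, no. 4, 1986.

[6] T. S. Han and K. Kobayashi, "Exponential-type error probabilities for multiterminal hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

[7] H. Shimokawa, T. S. Han, and S. Amari, "Error bound of hypothesis testing with data compression," in *Proc. IEEE ISIT*, 1994.

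[8] E. Haim and Y. Kochman, "On binary distributed hypothesis testing," arXiv:1801.00310, 2018.

[9] N. Weinberger and Y. Kochman, "On the reliability function of distributed hypothesis testing under optimal detection," *IEEE Trans. Inf. Theory*, vol. 65, no. 8, 2019.

[10] M. S. Rahman and A. B. Wagner, "On the optimality of binning for distributed hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 58, no. 10, 2012.

[11] H. Wu and S. Watanabe, "Distributed hypothesis testing against dependence," arXiv:2608.24403, 2026.

[12] S. Watanabe, "On sub-optimality of random binning for distributed hypothesis testing," arXiv:2201.13005, 2022.

[13] Z. Wen and A. Gohari, "A new upper bound for distributed hypothesis testing using the auxiliary receiver approach," arXiv:2409.14148, 2024.

[14] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, no. 3, 1986.

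[15] R. Ahlswede, E.-H. Yang, and Z. Zhang, "Identification via compressed data," *IEEE Trans. Inf. Theory*, vol. 43, no. 1, 1997.

[16] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, no. 1, 1956.

[17] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, no. 6, 1973.

[18] L. Yu, "The convexity and concavity of envelopes of the minimum-relative-entropy region for the DSBS," arXiv preprint, 2021.

[19] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[20] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

[21] D. M. Topkis, "Minimizing a submodular function on a lattice," *Operations Research*, vol. 26, no. 2, 1978.
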